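\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{Fully Bayesian Consistency Under Informative Sampling:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many surveys the probability of including a unit depends on its response. Le\'on-Novelo and Savitsky model the response and the inclusion probability jointly, and they state a contraction theorem for the resulting posterior under design conditions that involve only single units and pairs. We show that this theorem is false as printed: all of its conditions can hold while the posterior mass of a fixed neighborhood of the truth tends to zero. We prove its conclusion, with its constants, after adding two conditions on the design, neither of which can be omitted. One is a lower bound on the inclusion probabilities themselves. The other holds, for example, under Poisson sampling, under stratified simple random sampling, and when one unit per stratum is drawn with probability proportional to size. The proof is short and self-contained, and it uses no theorem on the existence of tests. For identically distributed units it also removes one of the original conditions.
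\end{abstract}

\tableofcontents

\section{Introduction}
Consider an analyst who has chosen a model for a finite population but observes only a survey sample from it. When the chance of being sampled depends on the response, the design is called informative, and the population likelihood must be adjusted before it is applied to the sample. \citet{LS}, henceforth LS, treat each inclusion probability as a second modeled variable and make the adjustment by Bayes rule. Their main result (Theorem~2; our numbering follows their arXiv version) states that the resulting posterior contracts at the usual nonparametric rate under seven conditions, (A1)--(A7).

Our aim is a simple proof of that result. It cannot be proved at its printed strength, because it is false, and for two independent reasons. Pairwise inclusion probabilities do not control a likelihood, which is a product over the whole sample. And a lower bound on the \emph{expected} inclusion probability allows a part of the population to go unobserved. We give a counterexample for each, add one condition for each, and prove the bound of LS under the corrected list. Their conditions on the model and the prior are left unchanged.

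The argument of LS adapts two lemmas and refers for the remainder to \citet{ST}, who in turn rely on the existence of exponentially powerful tests. In our proof that machinery is replaced by two pointwise inequalities and one application of the Cauchy--Schwarz inequality. Only textbook inequalities are used without proof.

\subsection{Review of Approaches to Consistency under Informative Sampling}
Three lines of work bear on our result. The first studies the sample likelihood of \citet{PKR} in parametric models. \citet{BBC} give asymptotic theory for its maximizer, and \citet{MKC} obtain a Bernstein--von Mises theorem for a posterior built from a sample-level model for the weights.

The second carries the general contraction theory of \citet{GGV} and \citet{GV} over to survey data. \citet{ST} and \citet{WS} treat the sampling-weighted pseudo posterior, and LS treat the fully Bayesian one. The proof of Lemma~3 of LS conditions on the inclusion indicators and then changes measure as though the sampled values were independent. Conditions on pairs do not justify that step.

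The third examines what weak design conditions fail to deliver. \citet{Chen} shows that first and second order inclusion probabilities do not determine asymptotic normality. \citet{Popov} gives counterexamples to the uniform limit theorems of \citet{HW}, and both he and \citet{Han} supply corrected conditions. Popov splits the population by a binary variable and samples one side at random. That design violates the pairwise condition of LS. Our first counterexample has the same form, but it averages over enough splits to satisfy the pairwise condition.

The ingredients of our proof also have precedents. Bounding square roots of integrated likelihoods in place of constructing tests is due to \citet{Walker} and \citet{WLP}; see also \citet{MH}. The bounded function $(\sqrt p-\sqrt q)/(\sqrt p+\sqrt q)$ comes from the $\rho$-estimators of \citet{BB}, which descend from the robust tests of Le Cam and Birg\'e. The way we weight it amounts to thinning the sample to equal probabilities, as in the inverse sampling of \citet{HOS}. Our denominator bound is the Jensen--Chebyshev argument of \citet[Lemma~8.1]{GGV}, which LS and \citet{ST} also adapt. Our contribution is the correction, together with a combination of these ideas that handles unequal probabilities directly under the entropy condition of LS.

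Section~\ref{sec:estimator} recalls the estimator. Section~\ref{sec:theory} states the conditions and the corrected theorem, and lists designs to which it applies. Section~\ref{sec:counter} contains the counterexamples and Section~\ref{sec:discussion} a discussion. The complete proof of the theorem is in the Supplementary Material, Sections~\ref{sec:lemmas} and~\ref{sec:proof}, which can be read directly after Section~\ref{sec:theory}.

\section{The Fully Bayesian Estimator}\label{sec:estimator}
Unit $i$ of a population of size $N$ carries a pair $X_i=(Y_i,\pi_i)$, made up of a response and an inclusion probability. Under the parameter $\lambda\in\Lambda$ the $X_i$ are independent, with densities $p_{\lambda i}(y,\pi)$ relative to a $\sigma$-finite measure that we omit from integrals. The densities are jointly measurable in the parameter and the observation. We call the units \emph{identically distributed} when $p_{\lambda i}$ does not depend on $i$. The true parameter is $\lambda_0$, abbreviated to $0$ in subscripts.

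Given the population, the design draws indicators $\delta_i\in\{0,1\}$. The sample is $S=\{i:\delta_i=1\}$, and its size is $n$. We write $\Pr$ and $\E$ for the joint law of the true population and the design, so that
\[
\Pr(\delta_i=1\mid X_i)=\pi_i,\qquad
\pi_{ij}:=\Pr(\delta_i=\delta_j=1\mid X_i,X_j).
\]
By Bayes rule, the density of a unit given that it was sampled is
\[
q_{\lambda i}(y,\pi)=\frac{\pi\,p_{\lambda i}(y,\pi)}{\pi_i^\lambda},
\qquad \pi_i^\lambda=\int\pi\,p_{\lambda i}.
\]
For a prior $\Pi$, the fully Bayesian posterior of LS is
\[
\Pi^\pi(B)=\frac{Z(B)}{Z(\Lambda)},\qquad
Z(B)=\int_B L_\lambda\,d\Pi(\lambda),\qquad
L_\lambda=\prod_{i\in S}\frac{q_{\lambda i}}{q_{0i}}(X_i).
\]
If $Z(\Lambda)=0$, the posterior may be taken to be any probability measure.

\section{Posterior Consistency}\label{sec:theory}
\subsection{Set-up}
The population size runs through an increasing sequence $N=N_\nu$, and we suppress the index $\nu$. The model, the prior and the design may all depend on $N$. With $d^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, the average Hellinger distance and its sampling-weighted version are given by
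\[
d_N(\lambda,\lambda')^2=\frac1N\sum_{i=1}^N d^2(p_{\lambda i},p_{\lambda' i}),
\qquad
d_N^\pi(\lambda,\lambda_0)^2=\frac1N\sum_{i=1}^N\frac{\delta_i}{\pi_i^\lambda}\,d^2(p_{\lambda i},p_{0i}).
\]
Fix a sequence $\xi=\xi_N\downarrow0$ with $\tau:=N\xi^2\uparrow\infty$. Put $\ell_{\lambda i}=\log(p_{0i}/p_{\lambda i})(X_i)$ and
\[
B_N=\Big\{\lambda:\ \sum_i\E\ell_{\lambda i}\le\tau,\ \ \sum_i\E\ell_{\lambda i}^2\le\tau\Big\}.
\]
The quantity to be bounded is
\[
R_N(M)=\E\,\Pi^\pi\big(\lambda: d_N^\pi(\lambda,\lambda_0)\ge M\xi\big).
\]

\subsection{Main Result}
We first restate the conditions of LS. They involve a constant $C>0$ and measurable sets $\Lambda_N\subset\Lambda$, and we need them only for large $N$.

\begin{description}
\item[(A1)] (Local entropy) For every $\epsilon>\xi$, the set $\{\lambda\in\Lambda_N:d_N(\lambda,\lambda_0)<\epsilon\}$ is covered by at most $e^\tau$ balls of $d_N$-radius $\epsilon/36$.
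\item[(A2)] (Prior mass outside the sieve) $\Pi(\Lambda\setminus\Lambda_N)\le e^{-(2+4C)\tau}$.
\item[(A3)] (Prior mass near the truth) $\Pi(B_N)\ge e^{-C\tau}$.
\item[(A4)] (Expected inclusion probabilities) For a constant $\gamma\ge1$, all $\pi_i^\lambda\ge1/\gamma$.
\item[(A5)] (Pairs) Almost surely $\max_{i\ne j}|\pi_{ij}/(\pi_i\pi_j)-1|=O(1/N)$ and, for a constant $C_3>0$,
\begin{equation}\label{eq:pairs}
\pi_{ij}\le(1+C_3/N)\,\pi_i\pi_j\qquad(i\ne j).
\end{equation}
\item[(A6)] (Sampling fraction) Almost surely $n/N\to f\in(0,1)$.
\item[(A7)] (Normalizing constants) $\max_i|\pi_i^\lambda-\pi_i^{\lambda_0}|=O(1/N)$, which we read as uniform in $\lambda$.
\end{description}
Theorem~2 of LS asserts that under (A1)--(A7), for a constant $K>0$ and $M$ large enough,
\begin{equation}\label{eq:LS}
R_N(M)\le\frac{16\gamma^2(\gamma+C_3)}{(Kf+1-2\gamma)^2N\xi^2}
+5\gamma^2\exp\Big(-\frac{Kn\xi^2}{2\gamma}\Big),
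\end{equation}
and hence that $R_N(M)\to0$. We add two conditions on the design.

\begin{description}
\item[(B1)] (Actual inclusion probabilities) For a constant $\rho\in(0,1]$, the sample space of each $\pi_i$ is contained in $[\rho,1]$.
\item[(B2)] (Products over the sample) There is $D=D_N\ge1$ with $\log D=o(\tau)$ such that, for all measurable $g_1,\dots,g_N\ge0$,
\[
\E\prod_{i\in S}g_i(X_i)\le D\exp\Big\{\sum_{i=1}^N\E\big[\pi_i\,(g_i(X_i)-1)\big]\Big\}.
\]
For identically distributed units this is required only when $g_1=\dots=g_N$.
\end{description}
Condition (B1) is the kind of bound imposed by \citet{ST}, and it matches the description that LS give of (A4) in words. Condition (B2) compares the sampled values with a Poisson process of the same intensity. Comparisons of this type are familiar for point processes \citep{BY}. It holds in particular if the ``asymptotic independence'' of LS is taken to mean that the inclusions are mutually independent for large $N$.

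\begin{theorem}\label{thm:main}
Assume (A1)--(A3), inequality~\eqref{eq:pairs}, (B1) and (B2). Assume also either (A7) or that the units are identically distributed. Then for every sufficiently large $M$ and every $N$,
\begin{equation}\label{eq:main}
R_N(M)\le\frac{4(1+C_3)}{(1+2C)^2\,N\xi^2},
\end{equation}
and the same bound holds with $d_N$ in place of $d_N^\pi$. In particular, under (A1)--(A7), (B1) and (B2), inequality~\eqref{eq:LS} holds for every $K$ with $0<Kf\le4\gamma(1+C)-1$.
\end{theorem}

LS do not specify $K$. The first term of \eqref{eq:LS} equals the bound in their Lemma~4 when $Kf=4\gamma C+2\gamma-1$, and this value lies in our range. If (A2) and (A3) hold for every $C$, then every $K>0$ is allowed. For a fixed $C$, some upper limit on $K$ is unavoidable, by Proposition~\ref{prop:counter}(c) below. Contraction in $L_1$ follows from $N^{-1}\sum_i\int|p_{\lambda i}-p_{0i}|\le2d_N(\lambda,\lambda_0)$.

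Removing (A7) matters in practice. For identically distributed units and a model that does not change with $N$, that condition forces all parameter values to have the same expected inclusion probability.

\subsection{Sampling Designs Covered}
Each of the following designs satisfies (B2) with $D=1$.

\emph{At most one unit per stratum.} Divide the population into fixed strata $U_h$. Independently in each, select at most one unit by any rule that uses only the values in that stratum. Then
\[
\prod_{i\in S}g_i(X_i)=\prod_h\Big\{1+\sum_{i\in U_h}\delta_i\,(g_i(X_i)-1)\Big\}.
\]
The factors are independent and nonnegative, so (B2) follows from $1+x\le e^x$. Strata of size one give informative Poisson sampling. Drawing one unit per stratum with probability proportional to size gives an informative design of fixed size.

\emph{Stratified simple random sampling.} Draw $n_h$ units from each fixed stratum $U_h$, independently across strata and independently of the population values. Let $\bar g_h$ be the average of $\E g_i(X_i)$ over $U_h$. By Maclaurin's inequality the stratum contributes a factor of at most $\bar g_h^{\,n_h}\le\exp\{n_h(\bar g_h-1)\}$, as required.

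\emph{Designs for which the sample likelihood is exact.} Suppose that the units are identically distributed, that $n$ is fixed, and that given $S$ the sampled values are independent with density $q_0$. With $\bar g=\int gq_0$, condition (B2) reads $\bar g^{\,n}\le\exp\{n(\bar g-1)\}$, which is true.

\section{Counterexamples}\label{sec:counter}
The next result shows that neither added condition can be omitted, and that the order $1/(N\xi^2)$ in \eqref{eq:main} is attained.

\begin{proposition}\label{prop:counter}
Fix $C>0$ and $\xi\downarrow0$ with $N\xi^2\uparrow\infty$, and let $N$ run through the large even integers. For each statement below there is an example with identically distributed units that satisfies (A1)--(A7) and for which the statement holds for every $M>0$.
\begin{enumerate}
\item[(a)] (B1) holds and $R_N(M)\to1$.
\item[(b)] (B2) holds and $R_N(M)\to1/2$.
\item[(c)] (B1) and (B2) hold and $\liminf N\xi^2R_N(M)\ge1/\{4(3+4C)^2\}$.
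\end{enumerate}
\end{proposition}

In (a) and (b), inequality~\eqref{eq:LS} fails for every $K$ that makes its right side finite. In (c) it fails for all large $K$. The three scenarios below prove the three parts. In each, $\pi_i$ is a function of $Y_i$, so conditioning on $X_i$ is the same as conditioning on $Y_i$. For $y\in[0,1]$, let $\varepsilon_k(y)\in\{-1,1\}$ encode the $k$th binary digit of $y$.

\subsection{Scenario (a): Dependence That Pairs Do Not Detect}
Let the $Y_i$ be uniform on $[0,1]$, and let $\pi_i=1/2$ under every parameter. Given functions $s_1,s_2,\dots$ from $[0,1]$ to $\{-1,1\}$ with integral zero, take $\Lambda=\mathbb Z$, $\lambda_0=0$ and
\[
p_0=1,\qquad p_{\pm k}=1\pm s_k,\qquad
\Pi(\{\lambda\})\propto\exp\{-\log^2(1+|\lambda|)\}.
\]
Neither the model nor the prior depends on $N$. Put $\Lambda_N=\{\lambda:|\lambda|\le e^{\tau/2}\}$. For large $N$, (A1) holds by counting points, (A2) holds because the prior tail decays faster than any power, and (A3) holds because $\Pi(\{0\})>0$. Conditions (A4), (A7) and (B1) are immediate.

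Suppose that, with probability tending to one,
\begin{equation}\label{eq:split}
n\ge N/3\quad\text{and}\quad S=\{i:s_k(Y_i)=\sigma\}
\ \text{ for some }1\le k\le N^5,\ \sigma=\pm1.
\end{equation}
On this event $L_{\sigma k}=2^n$, so
\[
\Pi^\pi(\{0\})\le2^{-N/3}\exp\{\log^2(1+N^5)\}\to0.
\]
Every $\lambda\ne0$ has $d_N^\pi(\lambda,0)^2=(2-\sqrt2)\,2n/N>1/3$. Hence $R_N(M)\to1$.

It remains to find a design that satisfies (A5), (A6) and \eqref{eq:split}. We give two, because LS treat $n$ as fixed but also mention exact factorization of $\pi_{ij}$ in (A5). Both designs use a random $k$ and an independent fair sign $\sigma$. Given the whole population, the set in \eqref{eq:split} then contains $i$ with probability $1/2$, and it contains both $i$ and $j$ with probability
\begin{equation}\label{eq:corr}
(1+\kappa_{ij})/4,\qquad
\kappa_{ij}=\text{the mean over $k$ of }s_k(Y_i)s_k(Y_j).
\end{equation}

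\emph{A design of fixed size $N/2$.} Take $s_k=\varepsilon_k$. Call $k$ balanced if $\sum_i\varepsilon_k(Y_i)=0$, and let $J$ consist of the first $N^3$ balanced indices. Indices are balanced independently, each with probability at least $1/(N+1)$. So $\E\max J\le N^3(N+1)$ and $\Pr(\max J>N^5)\to0$.

The sign vectors indexed by $J$ are independent and uniform among balanced vectors. In such a vector the product of two distinct coordinates has mean $-1/(N-1)$. For $k$ uniform on $J$, Hoeffding's inequality therefore gives $\max_{i\ne j}|\kappa_{ij}|\le3/N$, except on a set of populations of probability at most $N^2e^{-N/2}$. On that set, draw a simple random sample of size $N/2$. Otherwise draw $k$ uniformly from $J$ and take $S=\{i:\varepsilon_k(Y_i)=\sigma\}$. Then \eqref{eq:split} holds with probability tending to one, $n=N/2$ always, and $|\pi_{ij}/(\pi_i\pi_j)-1|\le3/N$.

\emph{A design with $\pi_{ij}=\pi_i\pi_j$.} This is the classical parity construction of pairwise independent variables. Let $s_k$ be the Walsh function $\prod_{l\in A}\varepsilon_l$, where $k=\sum_{l\in A}2^{l-1}$ and $s_0=1$. Put $m=\lceil4\log_2N\rceil$. With probability at most $N^{-2}$, two of the $Y_i$ share their first $m$ digits, and in that case we sample by independent fair coins. Otherwise draw $k$ uniformly from $\{0,\dots,2^m-1\}$ and take $S=\{i:s_k(Y_i)=\sigma\}$. In \eqref{eq:corr},
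\[
\kappa_{ij}=\prod_{l\le m}\frac{1+\varepsilon_l(Y_i)\varepsilon_l(Y_j)}{2}=0.
\]
For fixed $k\ne0$ and $\sigma$, the number of units with $s_k(Y_i)=\sigma$ is binomial$(N,1/2)$. The probabilities of a tie and of $k=0$ are summable in $N$, so Hoeffding's inequality and the Borel--Cantelli lemma give (A6) with $f=1/2$. Since $2^m\le N^5$, \eqref{eq:split} follows.

\subsection{Scenario (b): Small Inclusion Probabilities}
Let $\Lambda_N=\Lambda=\{1,2\}$, with the uniform prior and $\lambda_0=1$. Under $\lambda$, let $Y_i$ be uniform on $\{0,\lambda\}$. Put $\pi_i=1/2$ if $Y_i=0$ and $\pi_i=N^{-2}$ otherwise, and use Poisson sampling. Both parameters have $\pi_i^\lambda=1/4+N^{-2}/2$. Thus (A1)--(A7) and (B2) hold, with $\gamma=4$ and $f=1/4$.

With probability at least $1-1/(2N)$ every sampled response is $0$, and the posterior then equals the prior. Since $d_N^\pi(2,1)^2=n/(N\pi_i^\lambda)\to1$, we obtain $R_N(M)\to1/2$.

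\subsection{Scenario (c): The Order of the Bound}
Let the $Y_i$ be uniform on $[0,1]$, let $\pi_i=1/2$, and draw a simple random sample of size $N/2$. Put $\beta=3+4C$ and $\eta=1/(2\beta^2N\tau)$. The prior spreads mass $e^{-(\beta-1)\tau}$ equally over the densities $p_k=1+\varepsilon_k$, $1\le k\le2^N$. It puts the rest on the density $p_*$ that equals $e^{-\beta\tau}$ on $[0,\eta]$ and is constant on $(\eta,1]$. Take $\Lambda_N=\{0,*\}$. For large $N$,
\[
\E\ell_{*i}\le\eta\beta\tau\le\xi^2,\qquad
\E\ell_{*i}^2\le\eta\beta^2\tau^2+\log^2(1-\eta)\le\xi^2,
\]
so (A3) holds. The remaining conditions are immediate.

Given $S$, the $L_k$ are independent, with mean $1$ and variance below $2^{N/2}$. Their average is therefore at least $1/2$, except with probability at most $4\cdot2^{-N/2}=o(1/\tau)$. Some sampled response falls in $[0,\eta]$ with probability $1-(1-\eta)^{N/2}\sim1/(4\beta^2\tau)$, and then $L_*\le e^{-\beta\tau}(1-\eta)^{-N/2}\le2e^{-\beta\tau}$. When both events occur, the posterior gives mass at least $1-4e^{-\tau}$ to the $p_k$. Each of these has $d_N^\pi(k,0)^2=2-\sqrt2$, which proves (c).

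\section{Discussion}\label{sec:discussion}
The numerator and the denominator of the posterior make different demands on the design. The denominator is controlled by a single sum over the sample, and pairwise inclusion probabilities suffice for that. The numerator integrates many products over the sample, and Scenario (a) shows that pairs cannot control it. Condition (B2) is a bound on such products, and it is used only for the numerator.

We do not claim that (B2) is the weakest possible repair. Nor have we verified it for rejective sampling or for general multistage cluster designs, so Theorem~\ref{thm:main} as it stands does not settle those cases. The counterexamples concern the general theorem. They do not show that the estimator is inconsistent in the regression models to which LS apply it.

\section*{Supplementary Material}
Section~\ref{sec:lemmas} proves two lemmas, one for the numerator of the posterior and one for its denominator. Section~\ref{sec:proof} combines them.

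\section{Enabling Lemmas for Theorem~\ref{thm:main}}\label{sec:lemmas}
We work under the hypotheses of Theorem~\ref{thm:main}. Put $\omega_{\lambda i}=\pi_i^{\lambda_0}/\pi_i^\lambda$ and take $N$ so large that $\tau\ge1$ and
\begin{equation}\label{eq:omega}
\max_i\omega_{\lambda i}\le\tfrac98\min_i\omega_{\lambda i}\quad(\lambda\in\Lambda),
\qquad
-\log\omega_{\lambda i}\le\tfrac14\quad(\lambda\in B_N).
\end{equation}
This is possible under (A7), since (B1) then gives $\omega_{\lambda i}\to1$ uniformly. For identically distributed units the first inequality is trivial, and the second holds because Pinsker's inequality gives $|\pi_i^\lambda-\pi_i^{\lambda_0}|\le\xi$ on $B_N$.

For every measurable $v\ge0$, the definition of $q_{0i}$ gives
\begin{equation}\label{eq:change}
\E\Big[\pi_i\,\frac{q_{\lambda i}}{q_{0i}}(X_i)\,v(X_i)\Big]
\le\pi_i^{\lambda_0}\int v\,q_{\lambda i}.
\end{equation}
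Taking $v=1$ and applying (B2) yields $\E L_\lambda\le D$. Hence
\begin{equation}\label{eq:mean}
\E Z(B)\le D\,\Pi(B)\qquad\text{for every measurable }B.
\end{equation}
Here and below, the functions inserted in (B2) do not depend on $i$ when the units are identically distributed. Their values where $p_{0i}=0$ are irrelevant.

\begin{lemma}\label{lem:num}
If a measurable set $B\subset\Lambda$ has $d_N$-diameter at most $r/9$ and lies at $d_N$-distance at least $r$ from $\lambda_0$, then
\[
\E\sqrt{Z(B)}\le D\,e^{-\rho Nr^2/8}.
\]
\end{lemma}

\begin{proof}
Fix $\lambda_1\in B$. For each unit write $a=\sqrt{p_{0i}}$ and $b=\sqrt{p_{\lambda_1i}}$, and define
\[
u_i=\frac{a-b}{a+b}\in[-1,1],\qquad
v_i=1+\frac{\rho}{\pi}\,u_i,\qquad
V=\prod_{i\in S}v_i(X_i),
\]
with $0/0=0$. By (B1), $v_i\ge0$ everywhere and $v_i>0$ where $a>0$. We use twice that
\[
\int a(b-a)=\int b(a-b)=-\tfrac12\,d^2(p_{0i},p_{\lambda_1i}).
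\]

Since $\rho/\pi\le1$, convexity of $x\mapsto1/(1+x)$ gives, where $a>0$,
\[
\pi\Big(\frac1{v_i}-1\Big)\le\rho\Big(\frac1{1+u_i}-1\Big)=\rho\,\frac{b-a}{2a}.
\]
The right side has expectation $-\frac\rho4d^2(p_{0i},p_{\lambda_1i})$. So (B2) gives
\begin{equation}\label{eq:first}
\E[1/V]\le D\,e^{-\rho Nr^2/4}.
\end{equation}

Next let $\lambda\in B$ and write $\sqrt{p_{\lambda i}}=b+z$. We have $|u_i|\,b\le|a-b|$, and $u_ib^2\le\frac12b(a-b)$ because the difference of the two sides is $\frac12bu_i(a-b)\ge0$. Therefore
\[
u_i\,p_{\lambda i}
\le\tfrac12b(a-b)+2|a-b|\,|z|+z^2
\le\tfrac12b(a-b)+\tfrac18(a-b)^2+9z^2,
\]
which integrates to
\[
\int u_i\,p_{\lambda i}\le9\,d^2(p_{\lambda i},p_{\lambda_1i})-\tfrac18\,d^2(p_{0i},p_{\lambda_1i}).
\]
For $g_i=v_i\,q_{\lambda i}/q_{0i}$, inequalities \eqref{eq:change} and \eqref{eq:omega} now give
\[
\sum_i\E\big[\pi_i(g_i(X_i)-1)\big]
\le\rho\sum_i\omega_{\lambda i}\int u_i\,p_{\lambda i}
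\le\rho Nr^2\Big(\tfrac19\max_i\omega_{\lambda i}-\tfrac18\min_i\omega_{\lambda i}\Big)\le0.
\]
By (B2), $\E[L_\lambda V]\le D$, and so $\E[Z(B)V]\le D$. Combine this with \eqref{eq:first} in the Cauchy--Schwarz inequality $\big(\E\sqrt{Z(B)}\big)^2\le\E[Z(B)V]\;\E[1/V]$.
\end{proof}

\begin{lemma}\label{lem:den}
$\displaystyle\Pr\big\{Z(\Lambda)<e^{-(2+3C)\tau}\big\}\le\frac{3(1+C_3)}{(1+2C)^2\,\tau}$.
\end{lemma}

\begin{proof}
For $\lambda\in B_N$ let $h_{\lambda i}=\log(q_{0i}/q_{\lambda i})(X_i)=\ell_{\lambda i}+c$, where $c=-\log\omega_{\lambda i}\le1/4$. Then
\[
0\le\E[\pi_ih_{\lambda i}]
\le\int\pi\Big(p_{0i}\log\frac{p_{0i}}{p_{\lambda i}}-p_{0i}+p_{\lambda i}\Big)
\le\E\ell_{\lambda i}.
\]
The first inequality holds because $\E[\pi_ih_{\lambda i}]$ is $\pi_i^{\lambda_0}$ times a Kullback--Leibler divergence. The second uses $\pi_i^{\lambda_0}c\le\pi_i^\lambda-\pi_i^{\lambda_0}$. The third holds because the bracket is nonnegative and $\pi\le1$. From $h_{\lambda i}^2=\ell_{\lambda i}^2+2c\,h_{\lambda i}-c^2$ we then get $\E[\pi_ih_{\lambda i}^2]\le\E\ell_{\lambda i}^2+\frac12\E\ell_{\lambda i}$.

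Let $h_i$ be the average of $h_{\lambda i}$ under $\Pi(\cdot\mid B_N)$, and put $T=\sum_i\delta_ih_i$. Jensen's inequality, (A3) and the definition of $B_N$ give
\[
Z(\Lambda)\ge e^{-C\tau-T},\qquad \E T\le\tau,\qquad
\sum_i\E[\pi_ih_i^2]\le\tfrac32\tau.
\]
For square-integrable $\phi_i=\phi_i(X_i)\ge0$, inequality \eqref{eq:pairs}, the independence of the $X_i$ and the Cauchy--Schwarz inequality give
\[
\Var\sum_i\delta_i\phi_i
\le\sum_i\E[\pi_i\phi_i^2]+\frac{C_3}{N}\Big(\sum_i\E[\pi_i\phi_i]\Big)^2
\le(1+C_3)\sum_i\E[\pi_i\phi_i^2].
\]
Applying this to the positive and negative parts of the $h_i$ yields
\[
\Var T\le2(1+C_3)\sum_i\E[\pi_ih_i^2]\le3(1+C_3)\tau.
\]
The event in the lemma forces $T-\E T>(1+2C)\tau$, so Chebyshev's inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Choose an integer $m\ge1$ with $\sum_{j\ge m}e^{2+2C-\rho j^2/8}\le1$, and let $F=\{\lambda\in\Lambda_N:d_N(\lambda,\lambda_0)\ge m\xi\}$. This set is the union over $j\ge m$ of the shells
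\[
\{\lambda\in\Lambda_N:\ j\xi\le d_N(\lambda,\lambda_0)<2j\xi\}.
\]
By (A1) with $\epsilon=2j\xi$, the $j$th shell is a union of at most $e^\tau$ measurable subsets of diameter at most $j\xi/9$. The square root is subadditive and $\tau\ge1$, so Lemma~\ref{lem:num} with $r=j\xi$ gives
\begin{equation}\label{eq:far}
\E\sqrt{Z(F)}\le D\sum_{j\ge m}e^{(1-\rho j^2/8)\tau}\le D\,e^{-(1+2C)\tau}.
\end{equation}

A probability is at most its square root. So, outside the event of Lemma~\ref{lem:den},
\[
\Pi^\pi\big(d_N(\lambda,\lambda_0)\ge m\xi\big)
\le e^{(2+3C)\tau}Z(\Lambda\setminus\Lambda_N)+e^{(2+3C)\tau/2}\sqrt{Z(F)}.
\]
Take expectations, using \eqref{eq:mean} and (A2) for the first term and \eqref{eq:far} for the second:
\[
\E\,\Pi^\pi\big(d_N(\lambda,\lambda_0)\ge m\xi\big)
\le\frac{3(1+C_3)}{(1+2C)^2\,\tau}+De^{-C\tau}+De^{-C\tau/2}.
\]
The last two terms are $o(1/\tau)$, because $\log D=o(\tau)$. By (B1), $d_N^\pi\le d_N/\sqrt\rho$. This proves \eqref{eq:main} for both distances, for $M\ge m/\sqrt\rho$ and all but finitely many $N$. Both distances are at most $\sqrt{2/\rho}$, so enlarging $M$ makes the sets in question empty for the remaining $N$.

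Finally, if $0<Kf\le4\gamma(1+C)-1$, then $|Kf+1-2\gamma|\le2\gamma(1+2C)$. Since $\gamma\ge1$, the right side of \eqref{eq:main} is then at most the first term on the right of \eqref{eq:LS}. \qed

\end{document}
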